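# Rectified Momentum with Random Weights: Memoryless Distributed Averaging in Subquadratic Time over the Line Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether a rectified disagreement term, which stores nothing, can act as true momentum in a distributed algorithm. We study the averaging case of distributed optimization on the line graph with $n$ agents, each holding one real number and no iteration counter. In this model every differentiable rule needs $\Omega(n^2\ln(1/\varepsilon))$ iterations to reach relative accuracy $\varepsilon$. For all sufficiently large $n$, we construct a continuous piecewise linear rule that reaches root mean square relative accuracy $\varepsilon$ from every initial state in $n^{3/2}(\ln n)^{O(1)}\ln(2/\varepsilon)$ iterations. Its weights depend on $n$ and on position. Some of them carry a random perturbation of size at most $n^{-2}$, shared by the two ends of the link. Without the rectifier, or without the perturbation, the worst-case time is again at least quadratic.

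**Keywords:** Distributed optimization · Average consensus · Rectified momentum · Random weight · Convergence time

## 1 Introduction

In distributed optimization, $n$ agents minimize $\frac1n\sum_i f_i(x)$ by exchanging information with their neighbors, and the speed of consensus limits the speed of the whole algorithm. For unbalanced directed graphs, Xin and Khan obtained geometric convergence with a row stochastic and a column stochastic matrix [2], and later added heavy-ball momentum [3]. Gao and Mo [1] used instead the term $\beta[Ax_k-x_k]_-$, where we read $[z]_-$ as $\min\{z,0\}$. Their analysis treats it as a small perturbation, and their evidence for acceleration is a six-agent experiment. This term has two unusual features: it uses no previous iterate, and it is not differentiable at consensus. Can a term of this kind improve the order of the convergence time?

The basic test is averaging on the line graph. The fastest symmetric Markov chain on this graph needs order $n^2$ steps [4], and randomized linear gossip is limited by its mean matrix [5]. Order $n$ is possible with a second state variable [6,7], or with weights scheduled by an iteration counter [8]. Nonlinear and state-dependent rules were studied in [9,10], and the bound for the load-balancing rule of [9] is again quadratic.

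Olshevsky and Tsitsiklis [11] proved that every differentiable time-invariant rule with one real number per agent needs $\Omega(n^2\ln(1/\varepsilon))$ iterations on the line, even if it is designed with full knowledge of the graph. They took this as evidence that additional memory is crucial. They asked whether the bound survives for piecewise smooth or continuous rules, and whether it can be beaten when each agent chooses among a few update functions.

We show that the bound fails when these two relaxations are combined and the choice is made by a fair coin. Our rule is a fixed linear iteration plus small rectified terms and much smaller random terms. It averages in $n^{3/2}(\ln n)^{O(1)}$ iterations per digit (Theorem 1). To our knowledge, this is the first subquadratic bound on the line for a continuous rule with one scalar state and no counter. Unlike [1], we rectify the disagreement on each edge, so that the sum of the states is preserved.

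The rectifier turns a local oscillation of period two into a steady flow, and the amplitude of the oscillation serves as the momentum. Drift caused by oscillation is familiar from ratchets [12] and from gradient descent at the edge of stability [13]. The last step of our proof uses the standard position–velocity cross term, as in [14].

Throughout, $1_n$ is the all-ones vector, and $\|\cdot\|$ is the Euclidean or spectral norm. Absolute values, maxima and products of vectors are taken entrywise. We write $\|P\|_{\rm abs}$ for the spectral norm of the matrix $(|P_{ij}|)$. The letter $C$ denotes absolute constants, and $\tilde O(y)$ denotes a quantity bounded in absolute value by $C(\ln n)^Cy$.

## 2 Graph Preliminaries and Problem Description

The line graph has agents $1,\dots,n$ and edges $e=1,\dots,n-1$, where edge $e$ joins agents $e$ and $e+1$. Its incidence matrix is given by $(Dx)_e=x_e-x_{e+1}$, and we put $K=DD^T$.

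**Assumption 1.** Agents $e$ and $e+1$ can send information to each other for every $e$. Any other links are unused.

**Assumption 2.** The costs are $f_i(x)=\frac12(x-x_i(0))^2$ with $x\in\mathbb R$.

Thus the agents must compute

$$x^*=\arg\min_x\frac1n\sum_{i=1}^nf_i(x)=\frac1n\sum_{i=1}^nx_i(0).\tag{1}$$

Vector data can be treated coordinate by coordinate.

A *memoryless rule* is an iteration $x(k+1)=\Phi_k(x(k))$ on $\mathbb R^n$ in which the maps $\Phi_k$ are independent and identically distributed, and component $i$ of $\Phi_k(x)$ depends only on $x_{i-1},x_i,x_{i+1}$. The deterministic differentiable case is the model of [11].

## 3 Algorithm Design

Let $b$ be a large absolute constant, fixed in the proof. Let $r$ be the smallest positive even integer for which

$$\beta:=\Big(\tfrac98(3r-1)3^{-r}\Big)^{1/2}\le n^{-1/2}(\ln n)^{-b}.$$

Define

$$R=\tfrac83(3r-1),\qquad \chi=\frac{16}{9R},\qquad \nu=\tfrac43-\chi,\qquad \theta=\nu\beta^2-\frac\beta n.\tag{2}$$

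Note that $\chi\beta^2=\frac34\,3^{-r}$.

Starting from the left, divide the edges into *cells* of $3r$ consecutive edges. Fewer than $3r$ edges are left over. The $r$-th and $2r$-th edges of each cell are *special*, with signs $\sigma_e=+1$ and $\sigma_e=-1$ respectively. For a special edge $e$, let $e'$ be the other special edge of its cell.

Put $c_e=\frac34$ on special edges and $c_e=\frac38$ on all others. The sum of $1/c_e$ over a cell is then $R$. With $g(k)=Dx(k)$ and $F_0=F_n=0$, the algorithm is

$$x_i(k+1)=x_i(k)-F_i(k)+F_{i-1}(k),\qquad F_e=c_eg_e+q_e,\tag{3a}$$

$$q_e(k)=\begin{cases}\beta\sigma_e|g_e(k)|+(\theta+\zeta_e(k))\,g_e(k),&e\text{ special},\\0,&\text{otherwise}.\end{cases}\tag{3b}$$

Since $|g|=g-2[g]_-$, the only nonlinearity is a rectified disagreement.

**Assumption 3.** The variables $\zeta_e(k)$ are independent and identically distributed, and both ends of edge $e$ use the same value. They satisfy $|\zeta_e(k)|\le n^{-2}$, and no closed interval of length $n^{-\ln n}$ has probability greater than $\frac12$.

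*Remark 1.* A fair choice $\zeta_e(k)=\pm n^{-2}$ is admissible. Each agent then has at most two update functions, both continuous and piecewise linear. The endpoints of a special edge have self-weight close to $-\frac18$, so their updates are over-relaxed.

## 4 Algorithm Convergence Analysis

The algorithm preserves the sum and commutes with adding a multiple of $1_n$. We therefore assume $x^*=0$ and $x(0)\ne0$. Define

$$\omega=\beta\sqrt n,\qquad k_0=\lceil\beta^{-2}\rceil,\qquad M=\lceil\beta^{-1}\rceil,\qquad T=2M\lceil n/\omega\rceil .$$

We always take $n$ large in terms of $b$. The constants and exponents in $C$, $O$ and $\tilde O$ do not depend on $b$. We will use

$$r=O(\ln n),\quad 3^{-r}\le\beta^2,\quad n^{-2}\le\beta^3,\quad 0\le\theta\le2\beta^2,\quad \tfrac13\le\omega(\ln n)^{b}\le1,\quad \beta^3T\le3\omega .$$

For a sequence $y$, write

$$\delta y(k)=y(k+1)-y(k),\qquad \Delta y(k)=y(k+2)-y(k),\qquad \bar y(k)=\tfrac12\big(y(k)+y(k+1)\big).$$

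Put $h=\bar g$, $a=-\frac12\delta g$ and $j=\bar F$. Then $g(k)=h(k)+a(k)$ and $g(k+1)=h(k)-a(k)$. Thus $h$ is the slow part of the disagreement and $a$ is its oscillating part. Let $\Pi$ be the coordinate projection onto the special edges.

Let $L=D^T\operatorname{diag}(c)D$ and $W=I-L$, so that

$$x(k+1)=Wx(k)-D^Tq(k).\tag{4}$$

Lemmas 1–6 are deterministic. They hold for every sequence of perturbations with $|\zeta_e(k)|\le n^{-2}$.

We first show that each special edge carries one localized mode. For $\mu\in[\frac34,1]$, let $L_\mu$ be the Laplacian with weight $\mu$ on special edges and $\frac38$ elsewhere. Put

$$\rho=\frac3{16\mu-3}\le\frac13,\qquad \lambda(\mu)=\tfrac38(2+\rho+\rho^{-1}).$$

Then $\lambda(\frac34)=2$ and $\lambda'(\mu)=2(1-\rho^2)>1$. For a special edge $e$, define $\xi^e\in\mathbb R^n$ by $\xi^e_{e-i}=(-\rho)^i$ and $\xi^e_{e+1+i}=-(-\rho)^i$ for $i\ge0$.

**Lemma 1.** We have $\|(L_\mu-\lambda(\mu)I)\xi^e\|\le C\beta^2$. This remains true if the special edges other than $e$ receive arbitrary weights in $[0,1]$. Every eigenvalue of $L_\mu$ lies in $[0,\frac32]$ or within $C\beta^2$ of $\lambda(\mu)$. In particular, $\|W\|\le1+C\beta^2$.

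*Proof.* On the infinite line with the single special edge $e$, substitution shows that $\xi^e$ is an eigenvector with eigenvalue $\lambda(\mu)$. On our line, the residual is supported on agents $1,n$ and on the endpoints of the other special edges. Its entries at distance $d$ from $e$ are $O(3^{-d})$. This proves the first two claims.

Let $\Xi$ have columns $\xi^e$. The absolute row and column sums of $(L_\mu-\lambda(\mu)I)\Xi$ are $O(3^{-r})$, and $\Xi^T\Xi\succeq I$ by diagonal dominance. Hence $L_\mu$ has at least as many eigenvalues within $C\beta^2$ of $\lambda(\mu)$ as there are special edges. On the other hand, it differs from $\frac38D^TD\preceq\frac32I$ by a matrix of that rank. So it has no further eigenvalue above $\frac32$. ∎

**Lemma 2.** For all $k,l\ge0$, we have $\|x(k+l)\|\le Ce^{C\beta^2l}\|x(k)\|$.

*Proof.* A superscript $+$ denotes the next iterate. Let $U=\|x\|^2-\frac12x^TLx$. From $\delta\|x\|^2=-2\langle F,h\rangle$ and $\delta(x^TLx)=-4\langle ca,h\rangle$ we get

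$$\delta U=-2\langle ch,h\rangle-2\langle q,h\rangle\le-\tfrac34\|h\|^2+C\beta\|h\|\|x\|.$$

By (4), $\|Wx\|^2\ge\|x^+\|^2+2\langle g^+,q\rangle$. Therefore, with sums over special edges,

$$\delta\|x\|^2\le C\beta^2\|x\|^2-2\beta\sum\sigma_eg_e^+|g_e|.$$

Let $\Theta=\sum\sigma_eg_e|g_e|$. Since $g+g^+=2h$ and $\big||g^+|-|g|\big|\le2|h|$,

$$\delta\Theta\le2\sum\sigma_eg_e^+|g_e|+C\|h\|\|x\|.$$

Thus $Y=U+\|x\|^2+\beta\Theta$ satisfies $\delta Y\le C\beta^2\|x\|^2$. Lemma 1 gives $\frac12\|x\|^2\le Y\le3\|x\|^2$, and the claim follows. ∎

**Lemma 3.** For $0\le k\le k_0$, the matrix $P_k=(I+W)W^kD^T$ satisfies

$$\|P_k\|_{\rm abs}=\tilde O\big((k+1)^{-1/2}\big),\qquad \|DP_k\|_{\rm abs}=\tilde O\big((k+1)^{-1}\big).$$

*Proof.* Call a matrix *$d$-local* if its entries at distance more than $d$ from the diagonal are $O(n^{-10})$. If its rows and columns also have norm at most $\alpha$, then the Cauchy–Schwarz inequality and the Schur test give

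$$\|P\|_{\rm abs}\le\alpha\sqrt{2d+1}+O(n^{-9}).\tag{5}$$

Let $\phi(z)=(2-z)(1-z)^k$, so that $P_k=\phi(L)D^T$. By Lemma 1, the eigenvalues of $L$ above $\frac32$ satisfy $|z-2|\le C_0\beta^2$ for some constant $C_0\ge1$. Let $E$ be their spectral projection.

*The part $\phi(L)E$.* Its norm is $O(\beta^2)$. Put $m_1=\lceil10\log_2n\rceil$ and $m_2=\lceil\ln^3n\rceil$. The function $\phi(z)(z/2)^{-m_2}$ is analytic and bounded by $C$ on the disc $|z-2|\le2C_0\beta^2$. By Cauchy's estimates, its Taylor polynomial $\mathcal T$ of degree $m_1$ at $2$ has error $O(n^{-10})$ for $|z-2|\le C_0\beta^2$, and $|\mathcal T|\le C\beta^{-2m_1}$ on $[0,\frac32]$. Since $(\frac34)^{m_2}\beta^{-2m_1}\le n^{-10}$,

$$\|(L/2)^{m_2}\mathcal T(L)-\phi(L)E\|=O(n^{-10}).$$

As $L$ is tridiagonal, $\phi(L)E$ is $\tilde O(1)$-local. By (5), $\|\phi(L)E\|_{\rm abs}=\tilde O(\beta^2)$, which is small enough for both claims.

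*The part $G=\phi(L)(I-E)$.* For positive integers $k,d$, there is a polynomial of degree at most $d$ within $2e^{-d^2/(2k)}$ of $z^k$ on $[-1,1]$; see [15, Theorem 3.3]. Apply this to $W/\|W\|$, noting that $\|W\|^k\le C$. It follows that $\phi(L)$, and hence $G$, is $\tilde O(\sqrt{k+1})$-local.

For $s\in\{\frac12,1,\frac32\}$, the spectral theorem gives $\|L^sG\|\le C(k+1)^{-s}$. We also have

$$\|Dy\|\le C\|L^{1/2}y\|,\qquad \|y\|_\infty^2\le C\|y\|\|Dy\|\ \ (y\perp1_n),\qquad \|Dy\|_\infty^2\le C\|Dy\|\|Ly\|.$$

The second inequality follows by summing differences of squares from a sign change of $y$. The third follows in the same way for $cDy$ extended by zero, whose difference sequence is $Ly$.

Take $y=GD^Tz$ and $y=Gz$ for unit vectors $z$. These inequalities show that the rows and columns of $GD^T$ have norm $O((k+1)^{-3/4})$, and those of $DGD^T$ have norm $O((k+1)^{-5/4})$. Now (5) completes the proof. ∎

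Next we separate the time scales. Put

$$X=\max_{0\le k\le2T+k_0}\|x(k)\|,\qquad w=4\lceil\beta^{-2}\ln^3n\rceil,\qquad \|y\|_J=\Big\|\max_{k\in J}|y(k)|\Big\|.$$

For a sequence of vectors, we write $y=\mathcal O(\beta^p)$ if

$$\|y\|_J=\tilde O(\beta^pX)\quad\text{for every interval }J\subseteq[7k_0,2T]\text{ of length at most }w.$$

In an equation indexed by edges, this notation refers to the vector of all the remainders.

**Lemma 4.** We have

$$x=\mathcal O(1),\qquad h,\ j=\mathcal O(\beta),\qquad \delta q,\ \delta h,\ \delta j,\ \Delta a,\ D^Tj=\mathcal O(\beta^2),\qquad \Delta q,\ \Delta h=\mathcal O(\beta^3).$$

*Proof.* If $y(k+1)=Wy(k)-D^Tu(k)$, then

$$2\bar y(k)=(I+W)W^{k_0}y(k-k_0)-\sum_{l=0}^{k_0-1}P_l\,u(k-1-l)-D^Tu(k).\tag{6}$$

By Lemma 3, $\sum_l\|DP_l\|_{\rm abs}=\tilde O(1)$ and $\sum_l\|P_l\|_{\rm abs}=\tilde O(\beta^{-1})$.

Suppose that $\|x\|_J\le X'$ for all intervals $J\subseteq[k_1,k_2]$ of length at most $w'$. In the following three steps, "order $\beta^p$" means a bound $\tilde O(\beta^pX')$ in these norms. Each step moves the left end of the time range forward by $k_0$, and the right end back by at most one.

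1. Take $(y,u)=(x,q)$ and multiply (6) by $D$. The first term is $P_{k_0}^Tx(k-k_0)$, and $q$ has order $\beta$. So $h$ and $j=ch+\bar q$ have order $\beta$.

2. We have $|\delta q|\le2\beta|h|+C\beta^2(|g|+|g^+|)$, which has order $\beta^2$. Take $(y,u)=(\delta x,\delta q)$, use $\delta x=-D^TF$ in the first term, and multiply by $D$. So $\delta h$ and $\Delta g=2\delta h$ have order $\beta^2$.

3. We have $|\Delta q|\le2\beta|\Delta g|+2\beta^3|g|$, which has order $\beta^3$. Take $(y,u)=(\Delta x,\Delta q)$ and use $\Delta x=-2D^Tj$ in the first term. So $\Delta\bar x$ has order $\beta^2$. After multiplication by $D$, the same formula shows that $\Delta h$ has order $\beta^3$.

Consequently $\delta j=c\,\delta h+\frac12\Delta q$, $\Delta a=\Delta g-\Delta h$ and $-2D^Tj=\Delta\bar x+D^T\delta j$ have order $\beta^2$.

Apply this argument first with $w'=0$, $X'=X$ and $[k_1,k_2]=[0,2T+k_0]$. It gives $\|\Delta x(k)\|=\tilde O(\beta^2X)$ on $[3k_0,2T+k_0-3]$. Summing increments shows that $\|x\|_J=\tilde O(X)$ for intervals of length at most $w$ in this range. A second application, with $w'=w$, proves the lemma. ∎

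We can now identify the slow dynamics. In each cell, let $a_+$ and $a_-$ be the values of $a$ on the special edges of sign $+1$ and $-1$. Define

$$\varphi=\frac4{3R}\sum_{e\in\text{cell}}h_e,\qquad H_e=\sigma_eh_e,\qquad \gamma=\tfrac{32}9\beta .$$

Let $\hat H_e$ be the point of $[-|a_e|,|a_e|]$ nearest to $H_e$.

**Lemma 5.** For every edge $e$ of a cell,

$$j_e=\tfrac34\varphi+\frac{4\beta}{3R}\big(|a_+|-|a_-|\big)+\mathcal O(\beta^2).\tag{7}$$

For every special edge $e$,

$$H_e=\sigma_e\varphi-\nu\beta|a_e|-\chi\beta|a_{e'}|+\mathcal O(\beta^2),\tag{8}$$

$$\Delta a_e=\gamma\Big[\operatorname{sgn}(a_e)\hat H_e+\big(\nu\beta-\tfrac1n\big)a_e+\chi\beta a_{e'}+\mathcal O(\beta^2)\Big].\tag{9}$$

*Proof.* Since $\frac12(|h+a|+|h-a|)=\max\{|a|,|h|\}$, we have $\bar q_e=\beta\sigma_e|a_e|+\mathcal O(\beta^2)$. Since $D^Tj=\mathcal O(\beta^2)$ and $r=O(\ln n)$, the flow $j$ is constant on each cell up to $\mathcal O(\beta^2)$. Summing $h_e=(j_e-\bar q_e)/c_e$ over the cell gives (7). Substituting (7) into $h_e=\frac43(j_e-\bar q_e)$ gives (8).

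For (9), put $p=\Pi g+\frac83q$ and $Q=(2I-\frac38K)^{-1}$. Then $F=\frac38(g+p)$, and the relation $2h=2g-KF$ becomes

$$g=2Qh+(2Q-I)p.\tag{10}$$

On the infinite line the entries of $Q$ are $(-\frac13)^{|i-l|}$. Odd reflection at $0$ and $n$ gives

$$Q_{il}=(-\tfrac13)^{|i-l|}+O\big(3^{-(i+l)}+3^{-(2n-i-l)}\big).$$

Recalling that $r$ is even, we obtain three facts:

- $\|Q\|_{\rm abs}\le C$.
- Up to an error $O(\beta^4)$ in $\|\cdot\|_{\rm abs}$, the restriction of $2Q-I$ to the special edges has diagonal entries $1$, entries $2\cdot3^{-r}$ at $(e,e')$, and no others.
- $\|\Pi(2Q^2-Q)\Pi-\frac32\Pi\|_{\rm abs}=\tilde O(\beta^2)$, because $\sum_{i\in\mathbb Z}9^{-|i|}=\frac54$.

Applying $\Delta$ to (10) gives $\Delta g=(2Q-I)\Pi\Delta a+\mathcal O(\beta^3)$. Hence $(Q\Delta g)_e=\frac32\Delta a_e+\mathcal O(\beta^3)$ on special edges. Now apply $\delta$ to row $e$ of (10), using $2\delta h=\Delta g$ and $\delta g=-2a$. The terms $\delta g_e$ cancel, leaving

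$$0=\tfrac32\Delta a_e+\tfrac83\delta q_e-4\cdot3^{-r}a_{e'}+\mathcal O(\beta^3).$$

Finally, $\sigma_e(|h_e+a_e|-|h_e-a_e|)=2\operatorname{sgn}(a_e)\hat H_e$, so

$$-\delta q_e=2\beta\operatorname{sgn}(a_e)\hat H_e+2\theta a_e+\mathcal O(\beta^3).$$

Together with $\frac34\,3^{-r}=\chi\beta^2$, these two equations give (9). ∎

*Remark 2.* Lemma 5 explains the choice of parameters. Suppose that $a_+$ and $a_-$ have the same sign and $|H_e|\le|a_e|$. Then the terms in $\nu$ and $\chi$ cancel between (8) and (9), leaving $\Delta|a_e|\approx\gamma(\sigma_e\varphi-|a_e|/n)$. So $|a_+|-|a_-|$ accumulates the disagreement across the cell, and by (7) it drives the flow. The remaining lemmas control the times at which these conditions fail.

**Lemma 6.** The function $V=\|\bar x\|^2+\frac9{16}\|\Pi a\|^2$ satisfies $C^{-1}\|x\|^2\le V\le C\|x\|^2$. On $[7k_0,2T]$,

$$\Delta V\le-\frac{4\beta}n\|\Pi a\|^2+\tilde O(\beta^3X^2).\tag{11}$$

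If $b$ is large enough, then $X\le C_1\|x(0)\|$ for an absolute constant $C_1$.

*Proof.* The upper bound on $V$ is immediate. For the lower bound, note that $x=\bar x+\frac12D^TF$, and that (10) gives $\|F\|\le C\|g\|\le C(\|h\|+\|\Pi a\|)\le C\sqrt V$.

By Lemma 4, $\Delta\|\bar x\|^2=-4\langle h,j\rangle+\tilde O(\beta^3X^2)$. On leftover edges $h_ej_e\ge0$. Using (7) on the cells and dropping a nonpositive multiple of $\sum\varphi^2$, we get

$$\Delta\|\bar x\|^2\le-4\beta\sum_{\rm cells}\varphi\big(|a_+|-|a_-|\big)+\tilde O(\beta^3X^2).$$

Next, $|a_e|\hat H_e\le|a_e|H_e+H_e^2$ and $a_ea_{e'}\le|a_e||a_{e'}|$. Hence (8) and (9) give

$$\tfrac9{16}\Delta\|\Pi a\|^2\le4\beta\sum_{\rm cells}\varphi\big(|a_+|-|a_-|\big)-\frac{4\beta}n\|\Pi a\|^2+\tilde O(\beta^3X^2).$$

Adding the two inequalities proves (11).

Sum (11) over time, and use Lemma 2 for the first $7k_0+1$ and the last $k_0$ iterations. This yields $X^2\le C\|x(0)\|^2+\tilde O(\omega)X^2$. For large $b$ the last coefficient is at most $\frac12$. ∎

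Randomness is needed only in the next lemma. It shows that a special edge cannot stay for long on the steeper branch of its rectifier. Put $\tau_0=\lceil\beta^{-1}\ln^3n\rceil$ and $\tau=\tau_0\lceil\ln^2n\rceil$.

**Lemma 7.** Let $\mathcal E$ be the event that no special edge satisfies

$$\sigma_eg_e(t)\ge\beta^3\|x(0)\|\tag{12}$$

at all times of an interval $[k,k+\tau]\subseteq[0,2T]$. Then $\mathbb P(\mathcal E)\ge1-1/n$.

*Proof.* Fix $e$, $k$, and all perturbations except $\zeta_e(k)$. Suppose that two values $z,z'$ of this variable both give (12) on $[k,k+\tau_0]$. Let $y(l)$ be the difference of the two trajectories at time $k+1+l$. Then $y(0)$ equals $-(z-z')g_e(k)$ times the $e$-th column of $D^T$, and

$$y(l+1)=(I-L^{(l)})y(l),\qquad 0\le l<\tau_0 .$$

Here $L^{(l)}$ is the Laplacian whose weights are the difference quotients of the flows.

Put $\mu=\frac34+\beta+\theta+n^{-2}$ and $\Lambda=\lambda(\mu)-1\ge1+\beta$. All special weights of $L^{(l)}$ lie in $[0,\mu]$. By (12), the weight on $e$ is within $2n^{-2}$ of $\mu$. Lemma 1 gives

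$$\|I-L^{(l)}\|\le\Lambda+C\beta^2,\qquad \|(I-L^{(l)})\xi^e+\Lambda\xi^e\|\le C\beta^2 .$$

Since $\beta^2\tau_0\to0$, it follows that $\|y(l)\|\le2\Lambda^l\|y(0)\|$ and

$$\big|\langle\xi^e,y(\tau_0)\rangle-(-\Lambda)^{\tau_0}\langle\xi^e,y(0)\rangle\big|\le C\beta^2\tau_0\Lambda^{\tau_0}\|y(0)\|.$$

Now $|\langle\xi^e,y(0)\rangle|=\sqrt2\|y(0)\|=2|z-z'||g_e(k)|$, while $\|y(\tau_0)\|\le2C_1\|x(0)\|$ by Lemma 6. Therefore

$$|z-z'|\le C\beta^{-3}\Lambda^{-\tau_0}<n^{-\ln n}.$$

By Assumption 3, conditionally on all perturbations before time $k$, the probability of (12) on $[k,k+\tau_0]$ is at most $\frac12$. On $[k,k+\tau]$ it is therefore at most $2^{-\ln^2n}$. A union bound over $e$ and $k$ completes the proof. ∎

**Lemma 8.** On $\mathcal E$, for every even $k\in[T,2T-2M]$ and every special edge $e$,

$$|a_e(k+2M)|-|a_e(k)|\ge\gamma M\Big(\sigma_e\varphi(k)-\frac{|a_e(k)|}n\Big)-\epsilon_e(k),$$

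where $\|\epsilon(k)\|=\tilde O(\beta^2X)$.

*Proof.* Let $J=[k+2M-w,k+2M]$. We consider only even times, and a *step* means two iterations. For each cell, let $\eta$ be the smallest number that is at least $\beta^3X$ and that bounds, throughout $J$ and on both special edges, the absolute remainders in (8) and (9) and the quantities

$$\beta^2|a_e|,\qquad |\Delta a_e|,\qquad \beta^{-1}|\Delta H_e|,\qquad \beta^{-1}|\Delta\varphi| .$$

Lemmas 4 and 5, together with $n\beta^2\le1$, give $\sum_{\rm cells}\eta^2=\tilde O(\beta^4X^2)$. It therefore suffices to prove the inequality in one cell with error $\tilde O(\eta)$.

*(i) The two oscillations align.* Call a time *opposed* if $a_+a_-<0$ and $\min\{|a_+|,|a_-|\}>2\eta$. Let $s=|a_+|+|a_-|$. We claim that $s=\tilde O(\eta/\beta)$ at every opposed time $t^*$ in the second half of $J$.

Consider the maximal run of opposed times in $J$ that ends at $t^*$. Because $|\Delta a_e|\le\eta$, the signs do not change during a step that ends at an opposed time. For such a step, (9) gives

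$$\Delta|a_e|\le\gamma\big[\hat H_e+\nu\beta|a_e|-\chi\beta|a_{e'}|+\eta\big].\tag{13}$$

Suppose first that the run starts after the beginning of $J$. In the step entering it, some $|a_e|\le2\eta$ increases. Then (13) forces $\chi\beta|a_{e'}|\le4\eta$, so the run starts with $s=\tilde O(\eta/\beta)$. Otherwise the run has at least $w/4$ steps and starts with $s\le2\eta/\beta^2$.

Let $m=\lceil\beta^{-1}\ln^2n\rceil$. In $m$ steps, $H_e$ changes by at most $\eta_1=m\beta\eta=\tilde O(\eta)$. Suppose that $H_e<-|a_e|-\eta_1$ at a time of the run at least $m$ steps before $t^*$. By induction, during the next $m$ steps we have $\hat H_e=-|a_e|$, and (13) gives $\Delta|a_e|\le-\frac\gamma4|a_e|$. Then $|a_e|$ falls below $e^{-\gamma m/4}\eta/\beta^2<2\eta$, a contradiction.

Hence $\hat H_e\le H_e+\eta_1$ on the run, except possibly in its last $m$ steps. By (8), $H_e+H_{e'}\le-(\nu+\chi)\beta s+2\eta$. Adding (13) for the two edges gives, outside those last steps,

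$$\Delta s\le\gamma\big[-2\chi\beta s+\tilde O(\eta)\big].$$

Since $\chi^{-1}=O(\ln n)$, the contraction over $w/4-m$ steps is at most $e^{-\ln^2n/C}$. In both cases we therefore obtain $s=\tilde O(\eta/\beta)$. The last $m$ steps add at most $2m\eta=\tilde O(\eta/\beta)$, which proves the claim.

Consequently there is $\Gamma=\tilde O(\eta/\beta)$, with $\Gamma\ge\eta/\beta$, such that in the second half of $J$

$$|a_{e'}|\ge\Gamma\quad\Longrightarrow\quad\operatorname{sgn}(a_{e'})\,a_e\ge-2\eta.\tag{14}$$

*(ii) A corrected amplitude.* Define

$$v=a_e+3\eta\max\{-1,\min\{1,a_{e'}/\Gamma\}\},$$

and choose $\varsigma\in\{\pm1\}$ with $\varsigma v=|v|$. Then $|v-a_e|\le3\eta$ and $\Delta|v|\ge\varsigma\Delta a_e-3\beta\eta$.

If $\varsigma a_e<0$, then $|a_e|\le3\eta$. If $|a_{e'}|\ge\Gamma$, then $\varsigma=\operatorname{sgn}(a_{e'})$ by (14). In the second half of $J$ we thus have

$$\varsigma a_e\ge|a_e|-6\eta,\qquad \varsigma a_{e'}\ge|a_{e'}|-2\Gamma,\qquad \varsigma\operatorname{sgn}(a_e)\hat H_e\ge\min\{H_e,|a_e|\}-6\eta .$$

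Since $\nu\beta\ge1/n$, equation (9) yields

$$\Delta|v|\ge\gamma\Big[\min\{H_e,|a_e|\}+\big(\nu\beta-\tfrac1n\big)|a_e|+\chi\beta|a_{e'}|-\tilde O(\eta)\Big].\tag{15}$$

*(iii) The oscillation is large enough.* Suppose that $H_e(t)\ge|a_e(t)|+A\eta$ at an even time $t\in[k,k+2M]$, where $A>\tau\beta$. The preceding $\tau$ steps lie in the second half of $J$. During them, $H_e\ge H_e(t)-\tau\beta\eta>0$, so (15) gives $\Delta|v|\ge-\gamma\tilde O(\eta)$. As $\gamma\tau=\tilde O(1)$, we get $|a_e|\le|a_e(t)|+\tilde O(\eta)$ at all these times, with an error independent of $A$.

For a sufficiently large $A=\tilde O(1)$, it follows that $H_e-|a_e|\ge\eta$ throughout these steps. But

$$H_e(t')-|a_e(t')|=\min\{\sigma_eg_e(t'),\ \sigma_eg_e(t'+1)\},$$

and $\eta\ge\beta^3\|x(0)\|$. So (12) holds for $2\tau$ consecutive iterations, which is impossible on $\mathcal E$. Hence $\min\{H_e,|a_e|\}\ge H_e-\tilde O(\eta)$ at the even times of $[k,k+2M]$.

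*(iv) Summation.* Insert this bound and (8) into (15). We obtain

$$\Delta|v|\ge\gamma\big[\sigma_e\varphi-|a_e|/n-\tilde O(\eta)\big].$$

In $M$ steps, $\varphi$ and $|a_e|/n$ change by at most $2\eta$. Summing over these steps, and using $\gamma M\le C$ and $|v-a_e|\le3\eta$, proves the lemma. ∎

## 5 Analysis of Convergence Results

**Theorem 1.** There are absolute constants $b$, $C_1$ and $n_0$ with the following property. Let $n\ge n_0$, and let Assumptions 1–3 hold. For every $x(0)\in\mathbb R^n$ and every $k\ge0$, algorithm (3) satisfies

$$\mathbb E\|x(k)-x^*1_n\|^2\le C_1^2\,4^{-\lfloor k/(2T)\rfloor}\,\|x(0)-x^*1_n\|^2,\qquad T\le20\,n^{3/2}(\ln n)^{2b}.$$

In particular, for $0<\varepsilon<1$, the root mean square relative error is at most $\varepsilon$ after $O\big(n^{3/2}(\ln n)^{2b}\ln(2/\varepsilon)\big)$ iterations.

*Proof.* The bound on $T$ follows from $T=(2+o(1))n^{3/2}/\omega^2$. Again assume $x^*=0$. Call $T+2Mi$, for $0\le i<\lceil n/\omega\rceil$, the *sample times*.

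*The oscillation is small on average.* Sum (11) over the even times in $[T,2T)$. There are at least $n/(\beta\omega)$ of them, and the total error is $\tilde O(\omega)X^2\le X^2$. So the mean of $\|\Pi a\|^2$ over these times is at most $C\omega X^2$. In $M$ double steps, $a$ changes by $\tilde O(\beta X)$. Hence

$$\text{the mean of }\|\Pi a\|\text{ over the sample times is at most }C\sqrt\omega\,X.\tag{16}$$

*The slow part is small on average.* Work on $\mathcal E$. Put $\psi_e=\sum_{i\le e}\bar x_i$. Then

$$D^T\psi=\bar x,\qquad \langle\psi,h\rangle=\|\bar x\|^2,\qquad \|\psi\|\le nX,\qquad \Delta\psi=-2j-\delta j=\mathcal O(\beta).$$

In each cell, let $\psi_*$ be the value of $\psi$ on the first edge. Replace $\psi$ by $\psi_*$ on each cell and by $0$ on the leftover edges. This changes $\psi$ by at most $Cr\|\bar x\|$ in norm, so

$$\frac{3R}4\sum_{\rm cells}\psi_*\varphi=\|\bar x\|^2+\tilde O(\beta X^2).\tag{17}$$

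Define the cross term

$$Z=\sum_{\rm cells}\Big(\max\{\psi_*,0\}\,|a_+|+\max\{-\psi_*,0\}\,|a_-|\Big),\qquad 0\le Z\le CnX^2.$$

Let $k$ be a sample time. Multiply the inequalities of Lemma 8 by the nonnegative coefficients in $Z(k)$ and add them. Between $k$ and $k+2M$, these coefficients change by $\tilde O(X)$ in norm, and $a$ changes by $\tilde O(\beta X)$. Therefore

$$Z(k+2M)-Z(k)\ge\gamma M\sum_{\rm cells}\psi_*(k)\varphi(k)-\tilde O\big(X\|\Pi a(k)\|+(\beta+n\beta^2)X^2\big).$$

Now use (17), the relation $\beta\le n\beta^2=\omega^2$, and $\|\Pi a\|\le CX$. This gives

$$V(k)\le\frac{3R}{4\gamma M}\big(Z(k+2M)-Z(k)\big)+\tilde O\big(X\|\Pi a(k)\|+\omega^2X^2\big).$$

Average over the sample times. The first term telescopes and contributes $\tilde O(\omega)X^2$. By (16), some sample time therefore has $V=\tilde O(\sqrt\omega)X^2$.

*Contraction.* By (11), $V$ increases by at most $\tilde O(\omega)X^2$ between that time and $2T$. Lemma 6 then gives, on $\mathcal E$,

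$$\|x(2T)\|^2=\tilde O(\sqrt\omega)\,\|x(0)\|^2.$$

The hidden exponent does not depend on $b$, while $\omega\le(\ln n)^{-b}$. Fix $b$ so large that Lemma 6 applies and this factor is at most $\frac18$. Outside $\mathcal E$ we still have $\|x(2T)\|\le C_1\|x(0)\|$. By Lemma 7,

$$\mathbb E\|x(2T)\|^2\le\Big(\frac18+\frac{C_1^2}n\Big)\|x(0)\|^2\le\frac14\|x(0)\|^2 .$$

This holds for every initial state, and later perturbations are independent of earlier ones. So it can be iterated over periods of length $2T$. Lemma 6 covers the last incomplete period. ∎

Both ingredients of the algorithm are needed. Part (ii) below combines the linearization argument of [11], the mean-matrix argument of [5] and the eigenvalue bound of [4]. We include it to make the comparison in the same model.

**Proposition 1.**

(i) If $\zeta\equiv0$ in (3) and $n\ge n_0$, there is a nonzero $x(0)\perp1_n$ with $\|x(k)\|\ge(1-\pi^2/n^2)^k\|x(0)\|$ for all $k$.

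(ii) Let $n\ge3$. Consider a memoryless rule whose maps preserve the sum, fix the multiples of $1_n$, and are differentiable at $0$ with integrable Jacobian. Suppose that, for some $k\ge1$ and all $x(0)$,

$$\mathbb E\|x(k)-x^*1_n\|^2\le\varepsilon^2\|x(0)-x^*1_n\|^2.$$

Then $\varepsilon\ge\cos^k(\pi/n)$.

*Proof.* (i) The function $\mathcal U(x)=\frac12\sum_eg_eF_e$ is continuously differentiable, with gradient $D^TF$. A minimizer on the unit sphere of $1_n^\perp$ satisfies $D^TF=\lambda x$ with $\lambda=2\mathcal U(x)$. All slopes of the flows lie in $(0,1]$, so $\lambda\le2-2\cos(\pi/n)\le\pi^2/n^2$. By positive homogeneity, the trajectory from this point is $x(k)=(1-\lambda)^kx(0)$.

(ii) Each Jacobian at $0$ is tridiagonal with unit row and column sums, and hence symmetric. Write its mean as $I-L'$, where $L'$ is a Laplacian with real weights. Let $x(0)$ tend to $0$ along a direction $y\perp1_n$. Fatou's lemma, Jensen's inequality and independence give $\|(I-L')^ky\|\le\varepsilon\|y\|$. So the eigenvalues of $L'$ on $1_n^\perp$ lie in $[1-\varrho,1+\varrho]$, where $\varrho=\varepsilon^{1/k}$.

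Take

$$y_i=\cos\frac{\pi(i-1/2)}n,\qquad y_i'=(-1)^i\sin\frac{\pi(i-1/2)}n.$$

Then $y\perp1_n$, $\|y\|=\|y'\|$ and $|Dy|=\tan(\frac\pi{2n})|Dy'|$. Comparing the two Rayleigh quotients gives $1-\varrho\le\tan^2(\frac\pi{2n})(1+\varrho)$, that is, $\varrho\ge\cos(\pi/n)$. ∎

*Remark 3.* The constants $b$ and $n_0$ have not been optimized, and no simulation is reported. Theorem 1 concerns the order of the convergence time and does not claim an advantage on small networks.

## 6 Conclusion

A rectified disagreement term can supply momentum without any stored variable. For averaging on a long line, with designed weights and random perturbations of size at most $n^{-2}$, it lowers the mean square convergence time from order $n^2$ to $n^{3/2}(\ln n)^{O(1)}$ per digit. The quadratic barrier of [11] therefore does not extend to randomized continuous rules with one number per agent.

Information needs order $n$ iterations to cross the line, and we do not know whether such rules can attain that order. Extensions to arbitrary unbalanced directed graphs and to general strongly convex costs are not proved here.
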